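# Weight-Space Stationarity from Few Groups: A Near-Optimal Zeroth-Order Algorithm for Quantized Models with Random-Sign Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized models can be fine-tuned without backpropagation by adjusting scales and zero-points that are shared within groups of consecutive weights. The guarantee for the recent adaptive-grouping method CoZO controls only the gradient with respect to these shared parameters. We determine how small the gradient with respect to *all* $m$ weights can be made, using $d\le m/1200$ groups and $T$ exact loss evaluations. We consider $L$-smooth nonconvex losses with initial gap $\Delta$ whose Hessian is dominated, on each cube of radius $\rho\ge\sqrt{\Delta/\tau}$, by a positive semidefinite matrix of trace at most $\tau$. If the codes have bounded bit width and random signs independent of the loss, the optimal squared gradient norm is $\Delta\min\{L,\tau/\min(d,T)\}$, up to logarithmic factors in $m$. Adding about one group per query therefore matches unrestricted zeroth-order fine-tuning. Our algorithm attains this rate by probing individual weights and updating only scales. If the loss may depend on the codes, or if only zero-points are tuned, we prove matching bounds in which $\tau$ is replaced by $\tau+m\Delta/(d\rho^2)$.

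## 1 Introduction

Zeroth-order (ZO) methods fine-tune a model from forward passes alone. Their success on large models is usually explained by a low effective rank of the Hessian (Malladi et al., 2023). If the Hessian is dominated by a matrix of trace $\tau$, then in high dimension $\Theta(\tau\Delta/\epsilon^2)$ exact evaluations are necessary and sufficient to reach gradient norm $\epsilon$ (Peng et al., 2026). The algorithms attaining this rate change every weight freely.

A quantized model does not offer that freedom. A common alternative is to freeze its integer codes and tune the scales (Kim et al., 2023; Shang et al., 2025). CoZO (Anonymous, 2026) tunes both scales and zero-points, and it doubles or halves the number of groups during training to balance expressiveness against variance. Its stated rate is $O(\sqrt{d_{\max}/T})$ for the squared gradient with respect to the active group parameters, under minibatch noise.

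However, that gradient can vanish while the gradient with respect to the weights is still at its initial size. The guarantee therefore leaves open how much is lost by grouping:

*How many groups and queries are needed to reach a point that is nearly stationary with respect to all the weights?*

We answer this question for exact loss evaluations. The main observation is that when the codes have random signs, the scale gradient is a random sketch of the weight gradient. An optimizer adapts to this sketch, so the usual guarantees for a fixed vector do not apply. We show that all gradients our algorithm can encounter lie close to a small set chosen independently of the signs. A single draw of the signs then exposes a useful group for every one of them that is large.

Write $t=\min(d,T)$. Under the smoothness and local effective rank assumptions of Section 4.1, with radius $\rho\ge\sqrt{\Delta/\tau}$ and $d\le m/1200$, our contributions are:

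- We give an algorithm, SplitZO, that reaches squared weight gradient $\tilde O(\tau\Delta/t)$ on bounded random-sign codes that are independent of the loss.
- We prove a lower bound of $\Omega(\Delta\min\{L,\tau/t\})$ for all algorithms, so this rate can be improved only by logarithmic factors.
- We determine the rate for worst-case losses on fixed codes, and for tuning zero-points alone. It is $\tilde\Theta\big(\Delta\min\{L,(\tau+m\Delta/(d\rho^2))/t\}\big)$.

SplitZO probes outside the grouped family. Proposition 3.1 shows that a rate free of polynomial dependence on $m$ is impossible otherwise.

## 2 Preliminary

### 2.1 Grouped Dequantization

Let $q\in\mathbb R^m$ be the frozen codes, $\hat W_0$ the initial dequantized weights, and $\mathcal L$ the training loss. We write $f(x)=\mathcal L(\hat W_0+x)$ for the loss of an update $x$.

**Definition 2.1 (Mapping space).** $\mathcal M_d(q)$ is the set of updates $S\odot q+Z$ for which $S$ and $Z$ are constant on each cell of some partition of $[m]$ into at most $d$ intervals. A *boundary* is a position at which $S$ or $Z$ changes value.

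The set $\mathcal M_d(q)$ is unchanged by invertible affine changes of the code values. We may therefore represent $b$-bit codes by odd integers with $1\le|q_i|\le 2^b-1$. Tuning only zero-points corresponds to $\mathcal M_d(0)$. Every vector with at most $k$ nonzero entries lies in $\mathcal M_{2k+1}(0)$.

### 2.2 Zeroth-Order Optimization

**Definition 2.2 ($(d,T)$-algorithm).** Such an algorithm knows $q$ and may be randomized. It evaluates $f$ exactly at no more than $T$ adaptively chosen points of $\mathbb R^m$, and returns some $\hat x\in\mathcal M_d(q)$.

Throughout, $m\ge4$, $1\le d\le m$, $t=\min(d,T)\ge1$, and $\ell=\lceil\log_2m\rceil$. The vector $v_I$ agrees with $v$ on $I$ and is zero elsewhere. The letters $c,C$ denote positive absolute constants. The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\ell$ and dependence on the bit width.

## 3 Methodology

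### 3.1 The Limits of Searching Inside the Mapping Space

**Hidden Directions.** A method that evaluates only grouped updates cannot see a direction that all of its groupings suppress.

**Proposition 3.1.** *Let $m\ge6$ and let $q$ be uniform on $\{\pm1\}^m$. Consider an algorithm whose queries and output, written as $S\odot q+Z$, always use at most $m/24$ distinct boundaries in total. There is a convex quadratic $f$, independent of $q$, with a rank-one Hessian of norm $L$ and $f(0)-\inf f=\Delta$, such that*
$$\|\nabla f(\hat x)\|^2=\|\nabla f(0)\|^2=2L\Delta$$
*with probability at least $2/5$.*

CoZO visits only group counts of the form $2^jd_0$, so it uses fewer than $2d_{\max}$ boundaries. The proposition applies to it whenever $d_{\max}\le m/48$, however long it runs. It also applies to every method that queries only in $\mathcal M_d(q)$, as long as $(T+1)d\le m/24$.

**Motivation.** We therefore separate probing from updating. Temporary perturbations of individual weights locate the gradient. The stored update changes by one group scale at a time.

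### 3.2 Zeroth-Order Fine-Tuning by Local Splitting

**Method Overview.** Bisect $[m]$ recursively into intervals whose sizes differ by at most one. This gives a binary tree of depth at most $\ell$, whose intervals we call *nodes*. Each round samples a path in the tree and tries to rescale the nodes on it.

**Path Sampling.** The routine $\mathrm{Path}(x,\nu)$ starts at the root. Put $s=24\ell$ and $\zeta=2\nu/(sLm)$. For each child of the current node, draw $s$ independent sign vectors $u$ supported on that child, and average the squares of
$$\xi(u)=\frac{f(x+\zeta u)-f(x)}{\zeta}.$$
If the two averages are $X$ and $Y$, enter the first child with probability $X/(X+Y)$ and the second otherwise. Toss a fair coin if both are zero. Continue until a singleton is reached.

**Overlap Control.** The counters $w_i$ in Algorithm 1 prevent any weight from being covered by many large groups. The analysis needs this to remain in a region where one curvature bound is valid.

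> **Algorithm 1: SplitZO**
>
> **Input:** codes with $|q_i|\le Q$, rounds $R$, step unit $a$, tolerance $\nu$.
>
> **Initialize:** $x=0$, $w=\mathbf 1$, $\alpha_0=a/(2Q(\ell+2))$, $\mathcal A=\{\pm2^{-j}\alpha_0:0\le j\le\ell\}$.
>
> **Repeat $R$ times:**
> 1. Record $x$ and run $\mathrm{Path}(x,\nu)$.
> 2. Call a node $I$ *admissible* if $|I|=1$ or $\sum_{i\in I}w_i\le R^{-1}\sum_iw_i$.
> 3. Evaluate $f(x+\alpha q_I)$ for all admissible $I$ on the path and all $\alpha\in\mathcal A$. Move to the best point if it lowers $f$.
> 4. If a move was made on a node $I$ with $|I|>1$, double $w_i$ for all $i\in I$.
>
> **Output:** one of the $R$ recorded points, chosen uniformly.

A round costs at most $48\ell^2+1+2(\ell+1)^2\le57\ell^2$ queries and adds at most two boundaries. We take $R=\lfloor t/(57\ell^2)\rfloor$ and return $0$ if $R=0$. This is a $(d,T)$-algorithm. Both $x$ and $w$ can be stored with $O(R)$ numbers.

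## 4 Convergence

### 4.1 Assumptions

**Assumption 4.1 (Smoothness).** The loss is $C^2$, with $\|\nabla^2f\|_{\rm op}\le L$ everywhere and $f(0)-\inf f\le\Delta$.

**Assumption 4.2 (Local effective rank).** Let $\tau=rL$ for an integer $r\ge1$, and let $\rho>0$. For each $y$ there is a matrix $0\preceq H_y\preceq LI$ with $\operatorname{tr}H_y\le\tau$ such that
$$\nabla^2f(x)\preceq H_y\qquad\text{whenever }\|x-y\|_\infty\le\rho .$$

We write $\mathcal F$ for the class of losses satisfying both assumptions. Algorithms know $L,\tau,\Delta,\rho$, but not $H_y$.

**Assumption 4.3 (Random-sign codes).** The magnitudes $|q_i|\in[1,Q]$ and the loss $f$ are fixed. The signs of the $q_i$ are then drawn independently and uniformly.

**Remark 4.4.** Assumption 4.2 is stated in weight coordinates, as in Malladi et al. (2023), with a cube in place of their Euclidean ball. The matrix $H_y$ may have full rank and may vary with $y$. Negative curvature is limited only by $L$. Assumption 4.3 is an idealization for pretrained codes, and Remark 4.8 explains how to enforce it.

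### 4.2 Convergence Result

We first state the guarantee of the sampler, then the lemma that provides descent, and finally the rate. All proofs are in Appendix B.

**Lemma 4.5 (Sampling).** *Under Assumption 4.1, let $g=\nabla f(x)$. Every node $J$ with $\|g_J\|\ge\nu$ lies on $\mathrm{Path}(x,\nu)$ with probability at least $\|g_J\|^2/(e\|g\|^2)$.*

Set
$$\bar\tau=\max\{\tau,\Delta/\rho^2\},\qquad a=\sqrt{\Delta/\bar\tau},\qquad \nu=\sqrt{\bar\tau\Delta}/m .$$

**Lemma 4.6 (Uniform descent).** *Suppose Assumptions 4.1–4.3 hold and $R\ge1$. There is a constant $K$, depending only on $Q$, for which the following holds with probability at least $0.9$ over the signs.*

*Let $(x,w)$ be any state that Algorithm 1 can reach, and suppose $g=\nabla f(x)$ satisfies $\|g\|^2\ge K\ell^4\bar\tau\Delta/R$. Then there are disjoint admissible nodes $I$ with $\sum_I\|g_I\|^2\ge2^{-10}\|g\|^2$. Each of them satisfies*
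$$\|g_I\|\ge\nu,\qquad \min_{\alpha\in\mathcal A}f(x+\alpha q_I)\le f(x)-2^{15}\Delta/R .$$

**Theorem 4.7.** *Under Assumptions 4.1–4.3, with probability at least $0.8$ over the signs and the algorithm, SplitZO returns $\hat x\in\mathcal M_d(q)$ with*
$$\|\nabla f(\hat x)\|^2\le C_Q\,\ell^6\,\frac{\Delta\max\{\tau,\Delta/\rho^2\}}{\min(d,T)},$$
*where $C_Q$ depends only on $Q$.*

For $\rho\ge\sqrt{\Delta/\tau}$, it follows that $\tilde O(\tau\Delta/\epsilon^2)$ groups and queries suffice for weight gradient norm $\epsilon$.

**Remark 4.8.** A small change to dequantization removes Assumption 4.3. Draw uniform signs $\sigma$ and allow updates $S\odot q+Z\odot\sigma$. Running SplitZO with $\sigma$ in place of $q$ gives Theorem 4.7, with $Q=1$, for every fixed $q$ and every $f\in\mathcal F$.

## 5 Lower Bounds

In this section $d\le m/1200$. The lower bounds hold for all $(d,T)$-algorithms, and the hard losses are convex.

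### 5.1 Optimality for Random-Sign Codes

**Theorem 5.1.** *Fix any code magnitudes and any distribution of the signs. For every $(d,T)$-algorithm there is a convex quadratic $f\in\mathcal F$, independent of the signs, such that with probability at least $0.8$,*
$$\|\nabla f(\hat x)\|^2\ge c\,\Delta\min\{L,\tau/t\}.$$

Returning $0$ always achieves $2L\Delta$. Theorems 4.7 and 5.1 therefore match up to logarithmic factors when $\rho\ge\sqrt{\Delta/\tau}$ and $Q$ is fixed.

### 5.2 Worst-Case Losses and Zero-Point Tuning

**Theorem 5.2.** *Fix any $q\in\mathbb R^m$. For every $(d,T)$-algorithm there is a convex $f\in\mathcal F$ such that with probability at least $0.8$,*
$$\|\nabla f(\hat x)\|^2\ge\frac{c\,\Delta}{\ell^3}\min\Big\{L,\ \frac{m}{d\,t}\min\{\tau,\Delta/\rho^2\}\Big\}.$$

**Theorem 5.3.** *There is a $(d,T)$-algorithm that changes only zero-points and, for every $f\in\mathcal F$, achieves with probability at least $0.9$*
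$$\|\nabla f(\hat x)\|^2\le\frac{C\ell^2\Delta}{t}\Big(\tau+\frac{m\Delta}{d\rho^2}\Big).$$

For $\rho\ge\sqrt{\Delta/\tau}$, these results give the following optimal rates. The second row combines Theorems 5.1–5.3.

| Setting | Optimal $\Vert\nabla f(\hat x)\Vert^2$ |
|---|---|
| Bounded random-sign codes, independent of the loss | $\tilde\Theta\big(\Delta\min\{L,\ \tau/t\}\big)$ |
| Any fixed codes and a worst-case loss, or zero-points only | $\tilde\Theta\big(\Delta\min\{L,\ (\tau+m\Delta/(d\rho^2))/t\}\big)$ |

**Remark 5.4.** For zero-point tuning, Theorem 5.2 is applied with $q=0$, so the hard loss does not depend on the actual codes. At $\rho=\sqrt{\Delta/\tau}$, and for $\epsilon^2$ below a small multiple of $L\Delta/\ell^3$, such methods need $dT=\tilde\Omega(m\tau\Delta/\epsilon^2)$. Reducing the number of groups thus *increases* the number of queries required. The same bound applies to sparse fine-tuning of $d$ weights. Scale tuning on random-sign codes avoids this dependence on $m$.

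## 6 Related Work

**Quantized and Sparse Fine-Tuning.** Scale tuning appears in Kim et al. (2023) and Shang et al. (2025), and QA-LoRA merges its update into zero-points (Xu et al., 2024). Our parameterization follows Anonymous (2026), except that groups may have unequal sizes. Our results do not contradict that paper's theorem, which concerns a different gradient. Saab et al. (2026) prove lower bounds for approximating arbitrary weight matrices with group scales. We ask only for stationarity of a given loss. Sparse ZO updates are studied by de Vazelhes et al. (2022) and Guo et al. (2024).

**Zeroth-Order Complexity.** The closest result is that of Peng et al. (2026), who determine the randomized query complexity under a trace bound when the output is unrestricted. The case $T<d$ of Theorem 5.1 is their argument with an unknown quadratic center. To our knowledge, attaining their rate with few consecutive groups is new, as is the joint dependence on $d$ and $T$ in Theorems 5.2 and 5.3.

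**Techniques.** Signed sums over groups form a CountSketch (Charikar et al., 2002), and linear sketches can fail on adaptive inputs (Hardt & Woodruff, 2013). We handle adaptivity by counting descriptions, as in Dwork et al. (2015). The path routine is an adaptive form of $\ell_2$ sampling (Monemizadeh & Woodruff, 2010). The exponential counters are borrowed from online load balancing (Aspnes et al., 1997).

## 7 Conclusion

Under a local trace bound of radius at least $\sqrt{\Delta/\tau}$, tuning scales on bounded random-sign codes matches the optimal unrestricted ZO rate, up to logarithmic factors, with about one group per query. For worst-case losses or zero-point tuning, the trace is replaced by $\tau+m\Delta/(d\rho^2)$. Our bounds do not match for smaller radii, and we do not treat minibatch noise. The constants are large, and we make no empirical claims.

## A Probabilistic Tools

**Fact A.1 (Talagrand, 1996).** If $F$ is convex and $\Lambda$-Lipschitz and $\sigma$ is uniform on $\{\pm1\}^m$, then
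$$\Pr[F(\sigma)\ge\operatorname{med}F+u\Lambda]\le4e^{-u^2/16}.$$

**Lemma A.2.** *Let $u$ have independent uniform signs and fixed magnitudes in $[1,Q]$ on $I$, and be zero elsewhere. For fixed $v$ and $H\succeq0$, with probability at least $1/8$,*
$$|\langle v,u\rangle|\ge\tfrac12\|v_I\|\qquad\text{and}\qquad u^\top Hu\le16Q^2\sum_{i\in I}H_{ii}.$$

*Proof.* We have $\mathbb E\langle v,u\rangle^2\ge\|v_I\|^2$, and the fourth moment is at most three times the squared second moment. By the Paley–Zygmund inequality, the first event has probability at least $3/16$. By Markov's inequality, the second fails with probability at most $1/16$. ∎

For $N\ge400$ and $v\sim\mathcal N(0,\kappa^2I_N)$, call $v$ *typical* if:

- $\|v\|^2\le2N\kappa^2$;
- $\|v\|_\infty\le2\kappa\sqrt{\log N}$;
- at least $N/2$ entries satisfy $|v_i|\ge\kappa/2$.

By Chebyshev's inequality and the Gaussian tail bound, these conditions fail with probabilities at most $2/N$, $2/N$ and $19/N$. So $v$ is typical with probability at least $0.9$.

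**Lemma A.3.** *Let $y_1,\dots,y_j$ be chosen in turn, each as a function of the earlier values $\langle v,y_i\rangle$ and of randomness independent of $v$. Let $\Pi$ project onto their span. Then $\|\Pi v\|^2\le10j\kappa^2$ with probability at least $0.9$.*

*Proof.* Orthonormalize the vectors in order. Given the past, the coefficient of $v$ along each new direction is $\mathcal N(0,\kappa^2)$. Hence $\mathbb E\|\Pi v\|^2\le j\kappa^2$, and Markov's inequality applies. ∎

## B Proofs

### B.1 Proof of Proposition 3.1

For $1\le j\le\lfloor m/2\rfloor$, let
$$f_j(x)=\Big(\sqrt\Delta-\tfrac12\sqrt L\,(x_{2j-1}-x_{2j})\Big)^2 .$$
Its Hessian has rank one and norm $L$. Wherever $x_{2j-1}=x_{2j}$, we have $f_j=\Delta$ and $\|\nabla f_j\|^2=2L\Delta$.

Run the algorithm with every reply equal to $\Delta$, and draw $j$ uniformly and independently. With probability at least
$$\frac12-\frac{m/24}{\lfloor m/2\rfloor}\ge\frac25,$$
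we have $q_{2j-1}=q_{2j}$ and the run uses no boundary between these coordinates. On this event the run coincides with the run on $f_j$, and $\hat x_{2j-1}=\hat x_{2j}$. Averaging gives a fixed $j$ with the stated probability. ∎

### B.2 Proof of Lemma 4.5

By smoothness, $|\xi(u)-\langle g,u\rangle|\le L\zeta m/2=\nu/s$. Let $I$ be a non-root node containing $J$. Put $A=\|g_I\|^2\ge\nu^2$, and let $B$ be the corresponding quantity for the sibling of $I$. For probes on $I$, the triangle inequality gives
$$(\mathbb E\xi^2)^{1/2}\ge(1-1/s)\sqrt A,\qquad(\mathbb E\xi^4)^{1/4}\le(3^{1/4}+1/s)\sqrt A\le2(\mathbb E\xi^2)^{1/2}.$$
Let $X$ and $Y$ be the averages for $I$ and its sibling. They are independent, and
$$\mathbb EX^2\le(1+16/s)(\mathbb EX)^2,\qquad \mathbb EX+\mathbb EY\le(1+2/s)^2(A+B).$$
By Cauchy–Schwarz, the probability of entering $I$ from its parent is at least
$$\frac{(\mathbb EX)^2}{\mathbb E[X(X+Y)]}\ge\frac{(1-1/s)^2}{(1+16/s)(1+2/s)^2}\cdot\frac A{A+B}\ge e^{-24/s}\frac A{A+B}.$$
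Multiply over the at most $\ell$ levels. The ratios telescope, and $24\ell/s=1$. ∎

### B.3 Proof of Lemma 4.6

Replace $f$ by $f(a\,\cdot)/\Delta$. We may then assume that $\Delta=a=1$ and $\nu=1/m$, and that each $H_y$ has trace at most $1$ and dominates the Hessian on the cube of radius $1$ around $y$. Put
$$D=K_1R\ell,\qquad\epsilon^2=K\ell^4/R,\qquad\gamma=2^{18}/R .$$
We first choose an absolute constant $K_1\ge512$, and then choose $K$ large in terms of $K_1$ and $Q$.

**Step 1: Reachable points lie in few cubes.** Write $x=y+z$, where $y$ is the sum of the moves on singletons. Then $y$ belongs to the set $\mathcal Y$ of sums of at most $R$ vectors $\alpha|q_i|e_i$ with $\alpha\in\mathcal A$. Since $\mathcal A$ is symmetric, $\mathcal Y$ does not depend on the signs. Its size is at most $e^{CR\ell}$.

Every other move multiplies $\sum_iw_i$ by at most $1+1/R$, so $\sum_iw_i\le em$. Each coordinate is therefore covered by at most $\log_2(em)\le\ell+2$ such moves. Consequently
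$$\|x-y\|_\infty\le Q\alpha_0(\ell+2)=\tfrac12 .$$
We also have $f(x)\le f(0)$.

**Step 2: Their gradients lie near a small set.** Let $H=H_y$. If $\|\delta\|_\infty\le1/2$ and $\delta^\top H\delta\le1$, then
$$-1\le f(x-\delta)-f(x)\le-\langle g,\delta\rangle+\tfrac12 .$$
By homogeneity, $\langle g,\delta\rangle\le3\|\delta\|_\infty+\frac32\|H^{1/2}\delta\|$ for every $\delta$. The right side is the support function of the sum of an $\ell_1$ ball and an ellipsoid. Hence
$$g=H^{1/2}\omega+b,\qquad\|\omega\|\le\tfrac32,\quad\|b\|_1\le3 .$$

Split $H=H'+H''$, where $H'$ is the spectral part for the $R$ largest eigenvalues. Split $b=b'+b''$, where $b'$ keeps the $R$ entries of largest magnitude. Then $\|H''\|_{\rm op}\le1/R$ and $\|b''\|\le3/\sqrt R$.

The vector $H'^{1/2}\omega+b'$ lies in one of at most $m^R$ balls of radius $5$ and dimension at most $2R$. These balls depend only on $y$. Let $\mathcal N_y$ be a $1/m$-net of their union, contained in that union and of size at most $e^{CR\ell}$. We obtain $g=\hat g+h$ with $\hat g\in\mathcal N_y$ and
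$$h=H''^{1/2}\omega+\tilde b,\qquad\|\tilde b\|_1\le4,\qquad\|h\|\le6/\sqrt R. \tag{1}$$
The set of pairs $(y,\hat g)$ has size at most $e^{CR\ell}$ and is independent of the signs.

**Step 3: A good event for each pair.** Fix $(y,\hat g)$ with $G=\|\hat g\|>0$. Write $E_I=\|\hat g_I\|^2$, which we call the *energy* of $I$, and $\tau_I=\sum_{i\in I}H_{ii}$.

Descend from the root along every branch, stopping at the first node that is a singleton or has energy at most $G^2/D$. Fewer than $D$ nodes are split at each depth. The stopping nodes therefore form a partition $\mathcal P$ with $|\mathcal P|\le2D\ell$.

Discard the nodes with $E_I<G^2/(4D\ell)$, whose total energy is at most $G^2/2$. Also discard those with $\tau_I>4E_I/G^2$, whose total energy is at most $G^2/4$. Call a remaining node *lucky* if
$$|\langle\hat g,q_I\rangle|\ge\tfrac12\sqrt{E_I},\qquad q_I^\top Hq_I\le16Q^2\tau_I .$$
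Remaining singletons are always lucky. By Lemma A.2, the other remaining nodes are independently lucky with probability at least $1/8$. Their energies satisfy $\sum E_I^2\le G^4/D$. The expected lucky energy is at least $G^2/32$, so Hoeffding's inequality gives
$$\sum_{I\text{ lucky}}E_I\ge G^2/64 \tag{2}$$
except with probability $e^{-D/2048}$.

For fixed $\theta\in\{\pm1\}^{\mathcal P}$, the quantity $\|H''^{1/2}\sum_I\theta_Iq_I\|$ is a convex, $(Q/\sqrt R)$-Lipschitz function of the signs of $q$. Its second moment is at most $Q^2$, so its median is at most $2Q$. Apply Fact A.1 with $u=8\sqrt{D\ell}$ and take a union bound over $\theta$. Except with probability $4e^{-D}$,
$$\max_\theta\Big\|H''^{1/2}\sum_{I\in\mathcal P}\theta_Iq_I\Big\|\le10Q\sqrt{D\ell/R}. \tag{3}$$

For large $K_1$, a union bound shows that (2) and (3) hold for all pairs at once with probability at least $0.9$. The rest of the argument is deterministic on this event.

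**Step 4: Most lucky energy survives.** Consider a reachable state with $\|g\|\ge\epsilon$, and its pair $(y,\hat g)$. For $K\ge144$, (1) gives $G\ge\|g\|/2\ge\epsilon/2$. By (1) and (3),
$$\sum_{I\in\mathcal P}|\langle h,q_I\rangle|\le4Q+\tfrac32\cdot10Q\sqrt{D\ell/R}\le19Q\sqrt{D\ell/R}.$$
Remove three kinds of lucky nodes.

1. Nodes with $\|h_I\|>\sqrt{E_I}/(4Q)$. Their total energy is at most $16Q^2\|h\|^2\le576Q^2/R$.
2. Non-singletons with $|\langle h,q_I\rangle|>\sqrt{E_I}/4$. Each has $E_I\le4GD^{-1/2}|\langle h,q_I\rangle|$, so their total energy is at most $76QG\sqrt{\ell/R}$.
3. Inadmissible nodes. These are disjoint non-singletons, each holding more than a $1/R$ share of $\sum_iw_i$. Their total energy is at most $RG^2/D\le G^2/512$.

Since $G^2\ge K\ell^4/(4R)$, the removed energy is at most $G^2/128$ for large $K$. Each survivor has $\|g_I\|^2\ge E_I/2$. By (2), the survivors satisfy
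$$\sum_I\|g_I\|^2\ge G^2/256\ge2^{-10}\|g\|^2 .$$

**Step 5: Every survivor gives descent.** A survivor satisfies
$$|\langle g,q_I\rangle|\ge\tfrac14\sqrt{E_I},\qquad q_I^\top Hq_I\le\frac{64Q^2E_I}{G^2},\qquad\frac{\ell}{4R}\sqrt{\frac K{K_1}}\le\sqrt{E_I}\le5 .$$
For singletons, the first inequality uses removal rule 1.

For large $K$, the last bounds give $\|g_I\|\ge1/R\ge\nu$ and $2^{-\ell}\alpha_0\le\gamma/\sqrt{E_I}\le\alpha_0$. Choose $\alpha\in\mathcal A$ with sign opposite to $\langle g,q_I\rangle$ and
$$\gamma/\sqrt{E_I}\le|\alpha|\le2\gamma/\sqrt{E_I}.$$
The move stays in the unit cube around $y$, because $1/2+Q\alpha_0\le1$. Therefore, for large $K$,
$$f(x)-f(x+\alpha q_I)\ge\frac\gamma4-\frac{128Q^2\gamma^2}{G^2}\ge\frac\gamma8=\frac{2^{15}}R .\qquad∎$$

### B.4 Proof of Theorem 4.7

If $R=0$, the claim follows from $\|\nabla f(0)\|^2\le2L\Delta$ and $t<57\ell^2$.

Otherwise, condition on the event of Lemma 4.6. Call a round *bad* if it starts with $\|\nabla f(x)\|^2\ge K\ell^4\bar\tau\Delta/R$. In a bad round, Lemma 4.5 shows that the path meets one of the nodes of Lemma 4.6 with probability at least $2^{-10}/e$. The expected decrease in that round is thus at least $32\Delta/(eR)\ge10\Delta/R$.

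The loss never increases, and its total decrease is at most $\Delta$. So the expected number of bad rounds is at most $R/10$, and the output comes from a bad round with probability at most $0.1$. Finally, $R\ge t/(114\ell^2)$. ∎

### B.5 Proof of Theorem 5.1

Replacing $r$ by $\min(r,t)$ shrinks $\mathcal F$ and leaves the claimed bound unchanged. So assume $r\le t$.

**Case $t=d$.** Divide the first $6d$ coordinates into consecutive triples. On triple $j$, project the eight possible code vectors onto the plane orthogonal to $(1,1,1)$. The projections lie on at most four lines. Choose a unit vector $c_j$ in this plane at angle at least $\pi/8$ from each line. Define
$$f(x)=\frac\mu2\Big\|x_{[6d]}-\beta\sum_jc_j\Big\|^2,\qquad\mu=\frac\tau{6d},\qquad\mu\beta^2d=\Delta .$$
Then $f\in\mathcal F$. Any $x\in\mathcal M_d(q)$ leaves at least $d$ triples without an interior boundary. On such a triple, $x$ lies in the span of $(1,1,1)$ and the code vector, so its distance from $\beta c_j$ is at least $\beta\sin(\pi/8)$. Hence $\|\nabla f(x)\|^2\ge\mu\Delta\sin^2(\pi/8)$.

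**Case $t=T$.** Put $N=400t$, $\mu=\tau/N$ and $\kappa^2=\mu\Delta/N$. For $v\sim\mathcal N(0,\kappa^2I_N)$, let
$$f_v(x)=\tfrac\mu2\|x_{[N]}\|^2-\langle v,x_{[N]}\rangle .$$
If $v$ is typical, then $f_v\in\mathcal F$ and $\|v\|^2\ge N\kappa^2/8$. Each reply reveals one inner product with $v$. Apply Lemma A.3 to the queries and the output, restricted to $[N]$. With probability at least $0.8$, $v$ is typical and
$$\|\nabla f_v(\hat x)\|^2\ge\|v\|^2-\|\Pi v\|^2\ge N\kappa^2/8-20t\kappa^2\ge\mu\Delta/16 .$$
Averaging gives a fixed typical $v$ with the stated probability. ∎

### B.6 Proof of Theorem 5.2

As before, replacing $r$ by $\min(r,t)$ leaves the claimed bound unchanged, so assume $r\le t$. Let $n=\lfloor m/3\rfloor\ge400d$.

On each of $n$ consecutive triples, choose a unit vector orthogonal to both $(1,1,1)$ and the codes. These vectors form the orthonormal rows of a matrix $U\in\mathbb R^{n\times m}$. We have $\|Ux\|_\infty\le\sqrt3\|x\|_\infty$. Moreover, $Ux$ has fewer than $d$ nonzero entries when $x\in\mathcal M_d(q)$.

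**A smooth penalty on large coordinates.** For $y\in\mathbb R^n$, define
$$\Psi(y)=\frac1r\min_{\theta\in\mathbb R}\Big\{r\theta+\sum_i\log\big(1+2e^{-\theta}\cosh y_i\big)\Big\}.$$
The expression in braces is jointly convex and strictly convex in $\theta$, so $\Psi$ is smooth and convex. At the minimizer, the numbers
$$p_i=\frac{2e^{-\theta}\cosh y_i}{1+2e^{-\theta}\cosh y_i}$$
lie in $(0,1)$ and sum to $r$. Put $P(y)=\operatorname{diag}(p)/r$, which has trace $1$ and norm at most $1/r$. We need four properties.

- We have $\partial_i\Psi=(p_i/r)\tanh y_i$. By Cauchy–Schwarz, $\nabla\Psi\nabla\Psi^\top\preceq P$.
- Freezing $\theta$ gives an upper bound on $\Psi$ that is tight at $y$. Differentiating it twice gives $\nabla^2\Psi\preceq P$.
- If $\|y'-y\|_\infty\le1$, each $\cosh y_i$ changes by a factor of at most $e$. The minimizer $\theta$ then moves by at most $1$, so $P(y')\preceq e^2P(y)$.
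- Each logarithm is at least $\max\{0,|y_i|-\theta\}$. Hence $\Psi(y)\ge M(y)$, the mean of the $r$ largest $|y_i|$. Taking $\theta=\log(2n)$ gives $\Psi(0)\le\log(2n)+1$.

**The loss.** Let $\lambda=\log(2n)+2$ and
$$\Phi_v(y)=\log\big(1+e^{\Psi(y)-\langle v,y\rangle}\big).$$
This function is convex and positive, and $\Phi_v(0)\le\lambda$. Its Hessian is at most $\frac32P+\frac12vv^\top$. On the unit cube around $y$, the Hessian is therefore dominated by $12P(y)+vv^\top$. Set
$$b=\min\Big\{\frac\tau{24},\frac\Delta{3\lambda\rho^2}\Big\},\qquad\beta^2=\frac{b\lambda}\Delta,\qquad\kappa^2=\min\Big\{\frac L{4bn},\frac1{100\,dt\log n}\Big\}.$$
Draw $v\sim\mathcal N(0,\kappa^2I_n)$ and define $f_v(x)=(\Delta/\lambda)\Phi_v(\beta Ux)$.

Since $\sqrt3\beta\rho\le1$, the matrix $bU^\top(12P(\beta Ux)+vv^\top)U$ dominates the Hessian of $f_v$ on the cube of radius $\rho$ around $x$. For typical $v$ we have $b\|v\|^2\le L/2$, so this matrix has norm at most $L$ and trace at most $\tau$. Thus $f_v\in\mathcal F$.

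**The output is not stationary.** Let $\hat y=\beta U\hat x$ and $M=M(\hat y)$. We claim that with probability at least $0.8$, $v$ is typical and $\langle v,\hat y\rangle\le M$.

If $t=d$, then $\|\hat y\|_1\le dM$. For typical $v$, this gives $\langle v,\hat y\rangle\le2\kappa\sqrt{\log n}\,dM\le M/5$.

If $t=T$, write $\hat y=y'+y''$, where $y'$ keeps the $r$ entries of largest magnitude. Since $r\le\sqrt{dt}$, typical $v$ satisfies
$$\langle v,y'\rangle\le2\kappa\sqrt{\log n}\,rM\le M/5 .$$
Also $\|y''\|\le\sqrt d\,M$. The reply at $x$ depends on $v$ only through $\langle v,\beta Ux\rangle$. Apply Lemma A.3 to the transformed queries followed by $y''$. With probability at least $0.9$,
$$\langle v,y''\rangle\le\kappa\sqrt{20t}\,\sqrt d\,M\le M/2 .$$
This proves the claim.

On the claimed event, $\Psi(\hat y)-\langle v,\hat y\rangle\ge0$. Outside the support of $\hat y$ we have $\partial_i\Psi=0$, and hence $|\partial_i\Phi_v|\ge|v_i|/2$. At least $n/2-d\ge n/4$ of these coordinates satisfy $|v_i|\ge\kappa/2$. Therefore
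$$\|\nabla f_v(\hat x)\|^2\ge\frac{\Delta b}\lambda\cdot\frac{n\kappa^2}{64}=\frac\Delta{64\lambda}\min\Big\{\frac L4,\frac{bn}{100\,dt\log n}\Big\}.$$
Since $\lambda=O(\ell)$ and $b\ge c\min\{\tau,\Delta/\rho^2\}/\ell$, averaging over $v$ completes the proof. ∎

### B.7 Proof of Theorem 5.3

Take $R=\lfloor t/(57\ell^2)\rfloor$, and treat $R=0$ as in Appendix B.4. For a large absolute constant $K'$, set
$$k=\Big\lfloor\frac d{3R}\Big\rfloor\ge\frac d{6R},\quad\gamma=\frac{500\Delta}R,\quad\epsilon^2=\frac{K'\Delta}R\Big(\tau+\frac{m\Delta}{d\rho^2}\Big),\quad\nu=\epsilon\sqrt{\frac k{8m}} .$$

Start at $0$. In each of $R$ rounds, record $x$, run $\mathrm{Path}(x,\nu)$, and let $J$ be the first node on the path with $|J|\le k$. Draw a fresh sign vector $u$ on $J$. Move to $x-(2\gamma/\xi(u))u$ if $\xi(u)\ne0$ and this lowers $f$. Return a uniformly chosen recorded point. Every iterate has at most $d/3$ nonzero entries, so it lies in $\mathcal M_d(0)$.

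Suppose $g=\nabla f(x)$ has $\|g\|\ge\epsilon$, and let $\tau_J=\sum_{i\in J}(H_x)_{ii}$. The possible nodes $J$ partition $[m]$ and have size at least $k/2$. Those satisfying
$$\|g_J\|^2\ge\frac{k\|g\|^2}{8m},\qquad\tau_J\le\frac{4\tau\|g_J\|^2}{\|g\|^2}$$
carry at least half of $\|g\|^2$, since each condition excludes at most a quarter. By Lemmas 4.5 and A.2, with probability at least $1/(16e)$ we select such a node and also obtain
$$|\langle g,u\rangle|\ge\|g_J\|/2,\qquad u^\top H_xu\le16\tau_J .$$

On this event, $\xi(u)$ estimates $\langle g,u\rangle$ with relative error at most $1/4$. The step changes each coordinate by at most $6\gamma/\|g_J\|\le6\gamma/\nu$, which is at most $\rho$ for large $K'$. The decrease in $f$ is then at least
$$1.6\,\gamma-1152\,\gamma^2\tau/\epsilon^2\ge\gamma,$$
again for large $K'$. So each round with $\|g\|\ge\epsilon$ has expected decrease at least $\gamma/(16e)\ge10\Delta/R$. The counting argument of Appendix B.4 completes the proof. ∎
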